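# The exact modeling powers of linear Gaussian RNN and HMM with vector observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Salaün, Petetin and Desbouvries determined which stationary Gaussian sequences are produced by linear Gaussian Recurrent Neural Networks (RNN), Hidden Markov Models (HMM) and their common generalization when all variables are scalar. We solve this problem for time-invariant linear Gaussian models of any latent and observation dimensions, started in their stationary regime. Consider a covariance sequence of $p$-dimensional observations with Hankel rank $n$, so that the smallest RNN has dimension $n$. We give an exact formula for the dimension $\nu$ of the smallest HMM. A model of dimension $m$ whose feedback from the observations has rank at most $r$ exists if and only if $m\ge n$ and $m+r\ge\nu$. Among regular parameters, we compute the codimension of every level set of $\nu$. The values of $\nu-n$ taken on sets of positive measure are exactly the integers from $\min(n,\lfloor p/2\rfloor)$ to $\min(n,p)$. Finally, for regular rational parameters, $\nu=n$ can be tested in polynomial time. By contrast, when $p$ is part of the input, testing $\nu\le n+1$ is complete for the existential theory of the reals, and approximating $\nu$ within some constant factor is NP-hard.**

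***Index Terms*—Recurrent neural networks, Hidden Markov Models, stochastic realization, computational complexity**

## I. INTRODUCTION

Suppose that we wish to forecast a time series $X_0,X_1,\dots$ with values in $\mathbb R^p$. A generative model assigns a law to the whole series by means of latent variables $H_t\in\mathbb R^m$, and the dimension $m$ governs the cost of learning and prediction. Two constructions are in common use:

- in an RNN, the observations are fed back into the latent variable, which has no noise of its own;
- in an HMM, the latent variable has its own noise and receives no feedback.

Salaün, Petetin and Desbouvries [11] embedded both in a Generative Unified Model (GUM) and studied the linear Gaussian case with $m=p=1$. Their theorem states that $1,B,AB,A^2B,\dots$ is a covariance sequence exactly when $B=0$ or $(A,B)$ lies in a certain parallelogram. The GUM fill this set, and the HMM fill two triangles inside it. The same authors later allowed any $m$, still with $p=1$ [4]. They showed that an HMM of the same dimension as the smallest GUM exists if and only if a constrained matrix inequality has a solution. For vector observations, Valente, Ostojic and Pillow [13] converted a first order autoregression of rank $n$ into an HMM of dimension at most $2n$, under a condition on its noise.

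We ask how large an HMM must be in order to reproduce an arbitrary linear Gaussian GUM, for any $p$. Theorem 1 answers this question, and also covers all the intermediate models in which the rank of the feedback is limited. Theorem 2 extends the cartography of [11] to all dimensions. It shows that the scalar picture is exceptional: as soon as $p\ge2$, the analogue of the two triangles has measure zero. Theorem 3 shows that the first region of this cartography is easy to recognize, while each further one is as hard as solving systems of real polynomial equations.

Theorem 1 builds on the predictor spaces of Akaike [1] and of Lindquist and Picci [8], and on the distinction between realizations with and without observation noise studied by Lindquist and Pavon [7]. Minimizing a rank over admissible noise covariances is the principle of the Frisch scheme [6], where the noise covariance is diagonal; here it is unrestricted. The complexity of a different order problem, for entrywise nonnegative realizations, is studied in [9].

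## II. GENERATIVE MODELS

We write $\preceq$ for the usual order on Hermitian matrices and $^*$ for the conjugate transpose. In the three models below, $H_0$ and all the $U_t,V_t$ are independent centered Gaussian vectors. Their respective covariances $\eta,\alpha,\beta$ may be singular. The *dimension* of a model is that of $H_t$.

### A. RNN

The latent variable is updated from its previous value and the last observation:
$$H_{t+1}=aH_t+cX_t,\qquad X_t=bH_t+V_t .$$

### B. HMM

The latent variable is an autonomous Markov chain:
$$H_{t+1}=aH_t+U_t,\qquad X_t=bH_t+V_t .$$

### C. GUM

The GUM has both feedback and latent noise:
$$H_{t+1}=aH_t+cX_t+U_t,\qquad X_t=bH_t+V_t. \tag{1}$$
It is an RNN if $\alpha=0$ and an HMM if $c=0$. We call $\operatorname{rank}c$ its *feedback rank*.

### D. Scope of the study

All models are started in their stationary regime. With $f=a+cb$, this means that
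$$\eta=f\eta f^T+\alpha+c\beta c^T. \tag{2}$$
The law of the observations is then determined by the matrices $R_\tau=\mathbb E[X_{t+\tau}X_t^T]$, $\tau\ge0$, and we say that the model *produces* this sequence.

Our RNN are called deterministic GUM in [4]. The *standard* RNN of [11] satisfies the further initial constraint $\eta=cR_0c^T$, and we treat it in Section IV-C.

## III. MODELING POWER OF THE GUM WITH LIMITED FEEDBACK

### A. Structure of the covariance sequence

From (1) and (2),
$$R_0=b\eta b^T+\beta,\qquad R_\tau=bf^{\tau-1}(f\eta b^T+c\beta)\quad(\tau\ge1). \tag{3}$$
The *degree* $n$ of a sequence $(R_\tau)$ is the rank of the block Hankel matrix $[R_{i+j-1}]_{i,j\ge1}$. By (3), a GUM of dimension $m$ produces a sequence of degree at most $m$. Degree $0$ is white noise, so we assume $1\le n<\infty$.

By realization theory [5],
$$R_\tau=CA^{\tau-1}B\qquad(\tau\ge1),$$
where $A$ is $n\times n$ and the triple $(C,A,B)$ is *minimal*. This means that the block column $\mathcal O=(C;CA;\dots)$ and the block row $\mathcal C=(B,AB,\dots)$ both have rank $n$.

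For a symmetric $p\times p$ matrix $Y$, let $(R^Y_\tau)$ be the sequence $Y,R_1,R_2,\dots$ Then
$$[R^Y_{i+j}]_{i,j\ge0}=\begin{bmatrix}I&0\\0&\mathcal O\end{bmatrix}\Gamma(Y)\begin{bmatrix}I&0\\0&\mathcal C\end{bmatrix},\qquad \Gamma(Y)=\begin{bmatrix}Y&C\\B&A\end{bmatrix}. \tag{4}$$
By minimality, this bordered Hankel matrix has the same rank as $\Gamma(Y)$.

### B. Positivity constraints and attainable dimensions

We now remove some white noise from the observations, and let $Y$ be the variance of what remains. The possible values form the set
$$\mathcal Y=\{Y=Y^T:\ Y\preceq R_0\text{ and }(R^Y_\tau)\text{ is a covariance sequence}\}.$$
It is nonempty exactly when $(R_\tau)$ is a covariance sequence. If $A$ has spectral radius less than $1$, put
$$\Psi(z)=C(zI-A)^{-1}B+B^T(z^{-1}I-A^T)^{-1}C^T,\qquad\Phi=R_0+\Psi .$$
Then $Y+\Psi$ is the Fourier series of $(R^Y_\tau)$, and Herglotz's theorem gives
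$$\mathcal Y=\{Y=Y^T:\ -\Psi(z)\preceq Y\preceq R_0\text{ for all }|z|=1\}. \tag{5}$$
The following result needs neither this stability assumption nor any nonsingularity assumption.

*Theorem 1:* Let $(R_\tau)$ be a covariance sequence of $p\times p$ matrices, of degree $n$, and set
$$\nu=\min_{Y\in\mathcal Y}\ \operatorname{rank}\begin{bmatrix}Y&C\\B&A\end{bmatrix}.$$
A GUM of dimension $m$ and feedback rank at most $r$ can produce $(R_\tau)$ if and only if
$$m\ge n\quad\text{and}\quad m+r\ge\nu .$$
The smallest HMM has dimension $\nu$, the smallest RNN has dimension $n$, and $n\le\nu\le n+\min(n,p)$.

The statement on RNN is the classical innovation representation [1], [8]. We include its proof for completeness.

*Proof:* *Necessity.* We have seen that $m\ge n$. Write $V_t=V'_t+V''_t$ with $V'_t=\mathbb E[V_t\mid cV_t]$. The two terms are independent, $cV''_t=0$, and the covariance $\beta'$ of $V'_t$ has rank at most $r$.

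Since $H_{t+1}=fH_t+cV'_t+U_t$, the stationary process $S_t=bH_t+V'_t$ is independent of the white noise $V''$. As $X=S+V''$, the variance $Y=b\eta b^T+\beta'$ of $S_t$ belongs to $\mathcal Y$.

The factorization (4) also holds for the possibly nonminimal triple in (3). Since $c\beta=c\beta'$, its middle factor is then
$$\begin{bmatrix}b\eta b^T+\beta'&b\\f\eta b^T+c\beta'&f\end{bmatrix}=\begin{bmatrix}b\\f\end{bmatrix}\begin{bmatrix}\eta b^T&I\end{bmatrix}+\begin{bmatrix}I\\c\end{bmatrix}\begin{bmatrix}\beta'&0\end{bmatrix}.$$
This matrix has rank at most $m+r$, so $\nu\le m+r$.

*Sufficiency.* Let $Y$ attain the minimum, and let $(S_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process with covariances $R^Y_\tau$. The span of random vectors will mean the span of their components in $L^2$. Let $P_t$ be the orthogonal projection onto $\mathcal F_t=\overline{\operatorname{span}}\{S_s:s\ge t\}$, and set
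$$\mathcal X_t=P_t\operatorname{span}\{S_s:s<t\},\qquad \mathcal Z_t=P_t\operatorname{span}\{S_s:s\le t\}=\mathcal X_t+\operatorname{span}S_t .$$
A variable is annihilated by $P_t$ exactly when it is uncorrelated with all $S_s$, $s\ge t$. The dimensions of these spaces are therefore the ranks of the two Hankel matrices: $\dim\mathcal X_t=n$ and $\dim\mathcal Z_t=\nu$. In particular $n\le\nu$.

Suppose that $n\le m\le\nu$. Choose a space $\mathcal W_0$ of dimension $m$ between $\mathcal X_0$ and $\mathcal Z_0$, and a vector $H_0$ whose components are a basis of it. Let $\mathcal W_t$ and $H_t$ be their time shifts. Regression on $H_t$ gives
$$S_t=bH_t+V'_t,\qquad H_{t+1}=fH_t+W_t,$$
with $b,f$ independent of $t$. The components of the residuals $V'_t,W_t$ lie in $\mathcal F_t\ominus\mathcal W_t$.

For $s<t$ we have $P_tP_s=P_t$, so $P_t$ maps $\mathcal Z_s$ into $\mathcal X_t\subseteq\mathcal W_t$. Hence $(V'_t,W_t)$ is orthogonal to $S_s$ for $s<t$ and to $H_s$ for $s\le t$. It is thus orthogonal to all earlier residuals. So $H_0$ and the pairs $(V'_t,W_t)$, $t\ge0$, are independent. Moreover $V'_t$ spans $\mathcal Z_t\ominus\mathcal W_t$, which has dimension $\nu-m$.

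Take an independent Gaussian white noise $V''$ of covariance $R_0-Y$. Set $X=S+V''$ and $V=V'+V''$, and let $\beta$ be the covariance of $V_t$. Regression of $W_t$ on $V_t$ gives $W_t=cV_t+U_t$, where $U_t$ is independent of $V_t$ and
$$c=\mathbb E[W_t(V'_t)^T]\,\beta^{+}.$$
Here $\beta^+$ is the pseudo-inverse, and $\operatorname{rank}c\le\nu-m$. With $a=f-cb$ we obtain a stationary model (1) producing $(R_\tau)$. For $m>\nu$, append zero coordinates to the model of dimension $\nu$.

*Remaining statements.* Taking $r=0$ gives the smallest HMM. A GUM of dimension $n$ has feedback rank at most $\min(n,p)$, so necessity gives $\nu\le n+\min(n,p)$.

For the RNN, extend $X$ to $t\in\mathbb Z$ and let $\mathcal P_t=\overline{\operatorname{span}}\{X_s:s<t\}$. The projection of $\operatorname{span}\{X_s:s\ge t\}$ onto $\mathcal P_t$ has dimension $n$. Let $H_t$ be a basis of it, obtained by shifting $H_0$. Then $X_t=bH_t+V_t$ with $V_t\perp\mathcal P_t$, and $\mathcal P_{t+1}=\mathcal P_t\oplus\operatorname{span}V_t$. The projection of $H_{t+1}$ onto $\mathcal P_t$ lies in $\operatorname{span}H_t$. Hence $H_{t+1}=fH_t+cV_t$ for some $f,c$, which is (1) with $\alpha=0$. ∎

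When $A$ is invertible, let $E=CA^{-1}B$. This is the formula $CA^{\tau-1}B$ evaluated at lag $0$. A Schur complement gives
$$\nu=n+\min_{Y\in\mathcal Y}\operatorname{rank}(Y-E). \tag{6}$$

*Corollary 1:* We have $\nu=n$ if and only if $A$ is invertible and $E\in\mathcal Y$.

*Proof:* By (6), it suffices to show that $\operatorname{rank}\Gamma(Y)=n$ forces $A$ to be invertible. By minimality the block row $(B,A)$ has rank $n$, so its rows span those of $(Y,C)$. Thus $C=GA$ for some $G$. The block column $(C;A)$ also has rank $n$, so $A$ is invertible. ∎

## IV. CLASSES OF COVARIANCE SEQUENCES

We now classify the sequences of degree $n$ by the value of $\nu$. Call $\theta=(R_0,C,A,B)$, with $R_0$ symmetric, *regular* if:

- the triple $(C,A,B)$ is minimal;
- $A$ is invertible and has spectral radius less than $1$;
- $\Phi$ is positive definite on the unit circle.

For given $n$ and $p$, the regular parameters form an open set $\Theta$ in a Euclidean space. Let $\Theta_k=\{\theta\in\Theta:\nu=n+k\}$. By (5), (6) and the Tarski–Seidenberg theorem, these sets are semialgebraic, so they have a well-defined dimension [2].

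### A. Modeling power of RNN and HMM

Every point of $\Theta$ is produced by an RNN of dimension $n$. Formula (6) shows two obstacles for the HMM: $Y$ must be symmetric whereas $E$ need not be, and $Y$ must satisfy the inequalities (5). The first obstacle is absent when $p=1$. The next theorem measures their joint effect. We write $x_+=\max(x,0)$.

*Theorem 2:* Let $0\le k\le\min(n,p)$ and $d=\min(p,n+k)$. Then $\Theta_k$ is nonempty, and its codimension in $\Theta$ is
$$(2n-d)(p-d)+\binom{(d-2k)_+}{2}. \tag{7}$$
In particular, $\Theta_k$ has positive Lebesgue measure if and only if $k\ge\min(n,\lfloor p/2\rfloor)$.

*Proof:* Let $\gamma(j)$ denote (7) with $j$ in place of $d$. We use the coordinates $(R_0,A,Z)$, where
$$Z=\begin{bmatrix}C^T\\A^{-1}B\end{bmatrix}\in\mathbb R^{2n\times p}.$$
With $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ we have $E-E^T=Z^TJZ$.

*Step 1: the codimension is at least $\gamma(d)$.* On $\Theta_k$, the matrix $E$ differs from a symmetric matrix by a matrix of rank $k$. Hence $Z$ belongs to one of the sets
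$$\mathcal V_j=\{Z:\ \operatorname{rank}Z=j,\ \operatorname{rank}Z^TJZ\le2k\}.$$
The restriction of the form $J$ to a subspace of dimension $j$ has a kernel of dimension at most $2n-j$, hence rank at least $2j-2n$. So $\mathcal V_j$ is empty unless $j\le d$.

The matrices of rank $j$ form a manifold of codimension $(2n-j)(p-j)$. Up to a permutation of the columns, they are parameterized by $Z=Z_1(I_j,G)$, where $Z_1\in\mathbb R^{2n\times j}$ is injective and $G$ is arbitrary. In this chart, $Z^TJZ$ and $Z_1^TJZ_1$ have the same rank.

The map $Z_1\mapsto Z_1^TJZ_1$ is a submersion into the skew-symmetric $j\times j$ matrices. Indeed its differential is $\Delta\mapsto Z_1^TJ\Delta-(Z_1^TJ\Delta)^T$, and $Z_1^TJ$ is onto. The skew-symmetric matrices of rank $2q$ form a manifold of codimension $\binom{j-2q}{2}$. Therefore $\mathcal V_j$ has codimension at least $\gamma(j)$. Finally, for $j<d$,
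$$\gamma(j)-\gamma(j+1)=(p-j-1)+\min\{2n-j,\ 2(n+k-j)\}>0 .$$

*Step 2: a base point.* Let $D=\begin{bmatrix}1&1\\0&0\end{bmatrix}$, and define a block diagonal $d\times d$ matrix $M_0$ as follows.

- If $2k\le d$, take $k$ copies of $D$ and a zero block of size $d-2k$.
- If $2k>d$, take $d-k$ copies of $D$ and a block $\Sigma-I$ of size $2k-d$, where $\Sigma$ is skew-symmetric of maximal rank.

Put $E_0=I_d-M_0$ and $q=\min(k,\lfloor d/2\rfloor)$. Inspection of the blocks shows that:

- $M_0$ has rank $k$, and $M_0+M_0^T$ has $k$ negative eigenvalues;
- $E_0-E_0^T$ has rank $2q$;
- $E_0$ has rank $\max(d-k,k)\le n$, and $\ker E_0\cap\ker E_0^T=\{0\}$.

Factor $E_0=C_0G_0$ with inner dimension $n$. Both factors are nonzero. After a generic change of basis of $\mathbb R^n$, $C_0$ has no zero column and $G_0$ has no zero row. The block column $Z_0=(C_0^T;G_0)$ is injective, because its kernel lies in $\ker E_0\cap\ker E_0^T$. Define $\theta_0$ by
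$$R_0=(1+\varepsilon)I_p,\qquad A=\varepsilon\operatorname{diag}(1,\dots,n),\qquad Z=(Z_0,0).$$
The triple is minimal, since $A$ is diagonal with distinct entries, $C$ has no zero column and $B$ has no zero row. Also $B=O(\varepsilon)$.

Fix $\varepsilon\in(0,1/n)$ so small that $\|\Psi\|\le1/2$ on the unit circle and that the symmetric part of $\varepsilon I+M_0$ has $k$ negative eigenvalues. Then $\theta_0\in\Theta$.

*Step 3: $\nu\ge n+k$ near $\theta_0$.* At $\theta_0$ we have $R_0-E=\operatorname{diag}(\varepsilon I+M_0,(1+\varepsilon)I)$. Near $\theta_0$, the form $w^T(R_0-E)w$ is therefore negative definite on a subspace of dimension $k$. For $Y\in\mathcal Y$ and $w\in\ker(Y-E)$, this form equals $w^T(R_0-Y)w\ge0$. Hence $\operatorname{rank}(Y-E)\ge k$.

*Step 4: $\nu\le n+k$ near $\theta_0$ when $Z\in\mathcal V_d$.* Write $Z=Z_1L$ with $L=(I_d,G)$, where $Z_1$ is close to $Z_0$ and $G$ is close to $0$. Then $E=L^TE_1L$ and $\Psi=L^T\Psi_1L$, where the $d\times d$ matrices $E_1,\Psi_1$ are built from $(A,Z_1)$.

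The matrix $E_1-E_1^T$ has rank at most $2q$. It is close to $E_0-E_0^T$, so its rank is exactly $2q$. The group $GL_d(\mathbb R)$ acts transitively by congruence on the manifold of skew-symmetric matrices of rank $2q$, so its orbit maps are open. Consequently
$$E_1-E_1^T=\Lambda(E_0-E_0^T)\Lambda^T$$
for some $\Lambda$ close to $I_d$.

The matrix $Y_1=E_1+\Lambda M_0\Lambda^T$ is then symmetric and close to $I_d$. Put $Y=L^TY_1L$. We have $Y+\Psi=L^T(Y_1+\Psi_1)L\succeq0$ on the circle. Also $R_0-Y\succ0$, since it is close to $\operatorname{diag}(\varepsilon I,(1+\varepsilon)I)$. So $Y\in\mathcal Y$, and $\operatorname{rank}(Y-E)=k$.

*Conclusion.* By the submersion of Step 1, $\mathcal V_d$ is a manifold of codimension $\gamma(d)$ near $(Z_0,0)$. By Steps 3 and 4, the corresponding parameters near $\theta_0$ lie in $\Theta_k$. This proves (7).

A semialgebraic set has positive measure exactly when its codimension is zero. If $k=n$, then (7) vanishes. If $k<n$, then $d<2n$, and (7) vanishes exactly when $d=p\le2k+1$. As $2k+1\le n+k$, this is equivalent to $k\ge\lfloor p/2\rfloor$. ∎

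### B. Recognizing the classes

In the scalar case of [11], a few linear inequalities in $A$ and $B$ describe each class. We now examine whether a simple test exists in general. The input is a regular parameter $\theta$ with rational entries written in binary.

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

*Theorem 3:* For regular rational parameters:

1. Whether $\nu=n$ can be decided in polynomial time. For each fixed $p$, $\nu$ can be computed in polynomial time.
2. When $p$ is part of the input, deciding whether $\nu\le n+k$ is $\exists\mathbb R$-complete for every fixed $k\ge1$. So is deciding whether $\nu<n+p$.
3. When $p$ is part of the input, there is an $\varepsilon_0>0$ such that approximating $\nu$ within the factor $1+\varepsilon_0$ is NP-hard.

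We use two published hardness results.

- It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane, coincidences being allowed, so that every edge has length $1$ [12].
- For some $\varepsilon_1>0$, it is NP-hard to approximate the minimum size of a vertex cover of a cubic graph within the factor $1+\varepsilon_1$ [3].

For a subspace $K\subseteq\mathbb R^p$, let $\Pi_K$ be its orthogonal projector and $K_{\mathbb C}=K+iK$. For any Hermitian $\Omega\succ0$,
$$\Pi_K\preceq\Omega\iff w^*\Omega^{-1}w\le w^*w\ \text{ for all }w\in K_{\mathbb C}, \tag{8}$$
because both conditions say that $\|\Omega^{-1/2}\Pi_K\|\le1$.

*Lemma 1:* Let $\Phi$ be a nonconstant $p\times p$ matrix of real rational functions, with $\Phi(1/z)^T=\Phi(z)$ and $\Phi(0)=I$. Assume that $\Phi$ is finite and positive definite on the unit circle. Then $\Phi$ comes from a regular parameter $\theta$, and
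$$\nu-n=\min\{\operatorname{codim}K:\ \Pi_K\preceq\Phi(z)\text{ for all }|z|=1\}. \tag{9}$$
If $\Phi$ has rational coefficients and its poles are given elements of $\mathbb Q(i)$, a rational $\theta$ can be computed in polynomial time.

*Proof:* Write the sum of the principal parts of $\Phi$ at its poles in the unit disk as $C(zI-A)^{-1}B$, with a minimal real triple. The eigenvalues of $A$ are these poles, so they are nonzero. The function $\Phi-\Psi$ has no pole in the closed disk. By symmetry it has none on the Riemann sphere, so it is a constant symmetric matrix $R_0$. This gives $\theta$, and its computation requires only partial fractions and Gaussian elimination.

Evaluation at $z=0$ gives $R_0-E=I$. Substituting $\beta=R_0-Y$ in (5) and (6), we get
$$\nu-n=\min\{\operatorname{rank}(I-\beta):\ \beta\text{ real symmetric},\ 0\preceq\beta\preceq\Phi(z)\text{ for all }|z|=1\}.$$
If $\beta$ is feasible and $K=\ker(I-\beta)$, then $\Pi_K\preceq\beta$. So $\Pi_K$ is feasible too, and it gives the same rank. ∎

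The next lemma encodes an arbitrary finite family of quadratic constraints, exactly, in one covariance sequence.

*Lemma 2:* Given Hermitian $p\times p$ matrices $T_1,\dots,T_N$ over $\mathbb Q(i)$, one can compute in polynomial time a regular rational $\theta$ such that
$$\nu-n=\min\{\operatorname{codim}K:\ K\subseteq\mathbb R^p,\ w^*T_jw\le0\text{ for all }w\in K_{\mathbb C}\text{ and all }j\}.$$

*Proof:* Adding $-I$ to the list and rescaling, we may assume that some $T_j$ is nonzero and that all $\|T_j\|\le1/2$. Put $\Omega_j=(I+T_j)^{-1}$ and
$$x_j=\frac j{N+1},\qquad z_j=\frac{x_j+i}{1+ix_j},\qquad \xi_j(z)=\frac{z-x_j}{1-x_jz}. \tag{10}$$
Then $|z_j|=1$, $\xi_j(z_j)=i$ and $\xi_j(1/z)=1/\xi_j(z)$. Moreover $|\xi_j|=1$ on the circle.

The function $u(z)=1/(5-2z-2z^{-1})$ is positive on the circle and vanishes at $0$. Set $u_0=0$ and $u_j=u(z_j)$. These are distinct rational numbers, because the real parts $2x_j/(1+x_j^2)$ of the $z_j$ are distinct. Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials of these nodes, and define the polynomials
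$$s=\sum_{j=0}^N\ell_j^2,\qquad \varphi_j=\ell_j^2\,\bigl(2-s+(N+1)(1-s)^2\bigr).$$
Since $\sum_j\ell_j=1$, we have $s\ge1/(N+1)$ on $\mathbb R$. The identity $1/s=2-s+(1-s)^2/s$ then gives $\varphi_j\ge\ell_j^2/s$. Thus $\varphi_j\ge0$ and $\sum_j\varphi_j\ge1$ on $\mathbb R$. Furthermore, $\varphi_j(u_l)$ equals $1$ if $j=l$ and $0$ otherwise.

With entrywise real and imaginary parts, define
$$\Phi(z)=\varphi_0(u(z))\,I+\sum_{j=1}^N\varphi_j(u(z))\left[\operatorname{Re}\Omega_j+\frac{\xi_j(z)-\xi_j(z)^{-1}}2\operatorname{Im}\Omega_j\right].$$
Its entries have degree $O(N)$ and rational coefficients of polynomial size. Its poles are among $2,\,1/2,\,x_j,\,1/x_j$. As $\operatorname{Im}\Omega_j$ is skew-symmetric, $\Phi(1/z)^T=\Phi(z)$. We also have $\Phi(0)=I$ and $\Phi(z_j)=\Omega_j$.

On the circle, the $j$-th bracket is a convex combination of $\Omega_j$ and its complex conjugate $\overline{\Omega}_j$. So $\Phi$ is positive definite there, and Lemma 1 applies.

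If $\Pi_K\preceq\Phi$ on the circle, then $\Pi_K\preceq\Omega_j$ for all $j$. Conversely, suppose that $\Pi_K\preceq\Omega_j$ for all $j$. Since $\Pi_K$ is a real projector, also $\Pi_K\preceq\overline\Omega_j$ and $\Pi_K\preceq I$. Hence, on the circle,
$$\Phi(z)\succeq\sum_{j=0}^N\varphi_j(u(z))\,\Pi_K\succeq\Pi_K .$$
The result follows from (8) and (9). ∎

*Proof of Theorem 3:* *Part 1.* By Corollary 1 and (5), we must check that $E=E^T\preceq R_0$ and that $E+\Psi\succeq0$ on the circle. Substitute $z=(1+it)/(1-it)$ and clear a positive denominator. The last condition becomes $M(t)\succeq0$ for all real $t$, where $M$ is a Hermitian matrix polynomial of degree $O(n)$.

This holds exactly when every coefficient of $\det(yI+M(t))$, viewed as a polynomial in $y$, is nonnegative for all $t$. These coefficients can be computed by interpolation and tested by real root isolation in polynomial time.

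For fixed $p$, the same substitution and the use of minors turn $\nu\le n+k$ into a sentence of the form $\exists Y\,\forall t$. It has a fixed number of real variables, and polynomial degree and size. Such sentences are decidable in polynomial time [10].

*Part 2, membership.* We quantify existentially over the parameters of an HMM of dimension $m$, writing each covariance as a Gram matrix. We impose (2), and (3) at lags $0,\dots,n+m$. The later lags then agree by the Cayley–Hamilton theorem, since the difference of the two sequences has a realization of dimension $n+m$.

*Part 2, hardness.* Take a graph with $\mu\ge1$ edges. We may assume it connected: its components can be translated separately, so we may identify one vertex from each. Fix one vertex at the origin, and let $v\in\mathbb R^p$ list the plane coordinates of the others.

Identifying the plane with $\mathbb C$, the difference between the endpoints of an edge $e$ is $\lambda_ev$, where $\lambda_e$ is a row with entries in $\{0,\pm1,\pm i\}$. The matrix $Q=\operatorname{Re}\sum_e\lambda_e^*\lambda_e$ satisfies $v^TQv=\sum_e|\lambda_ev|^2$, and it is positive definite by connectedness. A placement with unit edges exists if and only if some real $v\ne0$ satisfies
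$$\mu\,|\lambda_ev|^2\ge v^TQv\quad\text{for every edge }e. \tag{11}$$
Indeed, summing over $e$ forces equality throughout, so all edges have the same positive length.

First apply Lemma 2 to $T_e=Q-\mu\lambda_e^*\lambda_e$. Then $\nu<n+p$ exactly when some line $K=\mathbb Rv$ is feasible, that is, when (11) has a nonzero solution.

Next apply Lemma 2 to
$$T_e=\lambda_e^*\lambda_e-\Bigl(\kappa_e-\frac1\mu\Bigr)Q,\qquad\kappa_e=\lambda_eQ^{-1}\lambda_e^* .$$
Then $\nu\le n+1$ exactly when some hyperplane $K$ is feasible. Every hyperplane has the form $K=\{w:v^TQw=0\}$ with $v\ne0$ real. For the inner product defined by $Q$, the space $\mathbb C^p$ is the orthogonal sum of $\mathbb Cv$ and $K_{\mathbb C}$, and the functional $\lambda_e$ has squared norm $\kappa_e$. Therefore
$$\kappa_e=\frac{|\lambda_ev|^2}{v^TQv}+\max_{0\ne w\in K_{\mathbb C}}\frac{|\lambda_ew|^2}{w^*Qw}.$$
So $T_e$ is nonpositive on $K_{\mathbb C}$ exactly when (11) holds for $e$. This proves hardness for $k=1$.

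For $k>1$, add $k-1$ coordinates, extend each $T_e$ by zero, and add the form equal to the sum of the squared moduli of the new coordinates. That form confines $K$ to the original space, so the minimal codimension increases by exactly $k-1$.

*Part 3.* Here we need $n=O(p)$, so we use a different interpolation. Take a cubic graph on $p$ vertices, and let $\omega$ be the minimum size of a vertex cover. There are $3p/2$ edges, so $\omega\ge p/2$.

For each edge $\{h,l\}$, take the real symmetric matrices of the two forms $\pm w_hw_l$. This gives $N=3p$ matrices $T_j$ of rank $2$ and norm $1/2$. The matrices $\Omega_j=(I+T_j)^{-1}$ satisfy $\frac23I\preceq\Omega_j\preceq2I$ and $\operatorname{rank}(\Omega_j-I)=2$.

The points $z_j$ of (10) satisfy $|z_j-z_l|\ge|x_j-x_l|$ and $\operatorname{Im}z_j\ge1-x_j$. So the $2N$ points $z_j,\bar z_j$ are at mutual distances at least $\sigma=1/(N+1)$. Put $\delta=1/(5p)$ and $\rho=1-\delta\sigma/(4N)$, and define
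$$\pi_\zeta(z)=\frac{(1-\rho)^2}{(z-\rho\zeta)(z^{-1}-\rho\bar\zeta)},\qquad \psi_j=(1-\delta)(\pi_{z_j}+\pi_{\bar z_j}),$$
$$\Phi=I+\sum_{j=1}^N\psi_j\,(\Omega_j-I).$$

For $|z|=|\zeta|=1$, the denominator of $\pi_\zeta(z)$ equals $(1-\rho)^2+\rho|z-\zeta|^2$. At most one of the $2N$ points is at distance less than $\sigma/2$ from $z$. Hence, on the circle,
$$\psi_j\ge0,\qquad\psi_j(z_j)\ge1-\delta,\qquad\sum_j\psi_j\le(1-\delta)\Bigl(1+\frac{8N(1-\rho)^2}{\rho\sigma^2}\Bigr)\le1 .$$
So $\Phi(z)$ is a convex combination of $I$ and the $\Omega_j$. Each $\psi_j$ has rational coefficients, is invariant under $z\mapsto1/z$ and vanishes at $0$, so Lemma 1 applies. The $2N$ poles in the disk are simple, with residues of rank $2$. Thus $n\le4N=12p$.

We claim that $\nu-n=\omega$. Let $K$ consist of the vectors vanishing on a minimum vertex cover. Every form $T_j$ vanishes on $K_{\mathbb C}$, so $\Pi_K\preceq\Omega_j$ by (8). Hence $\Pi_K\preceq\Phi$ on the circle, and $\nu-n\le\omega$.

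Conversely, let $K$ be feasible in (9). Since $I$ and all the $\Omega_l$ are $\preceq3\Omega_j$, we have $\Pi_K\preceq\Phi(z_j)\preceq(1+2\delta)\Omega_j$. By (8),
$$|w_hw_l|\le2\delta\|w\|^2\quad\text{for all }w\in K\text{ and all edges }\{h,l\}.$$
Let $g_h$ be the $h$-th column of $\Pi_K$. For an edge with $g_h,g_l\ne0$, take $w=g_h/\|g_h\|\pm g_l/\|g_l\|$, choosing the sign so that the two terms have inner product $\chi\ge0$. Then
$$\|w\|^2=2(1+\chi),\qquad|w_hw_l|=\|g_h\|\,\|g_l\|\,(1+\chi)^2 .$$
It follows that $\|g_h\|\,\|g_l\|\le4\delta$ on every edge. So $\{h:\|g_h\|^2\le4\delta\}$ is a vertex cover, and
$$\dim K=\sum_h\|g_h\|^2\le p-\omega+4\delta p<p-\omega+1 .$$
This proves the claim.

Finally, $\nu=n+\omega\le25\,\omega$. If $\nu\le\hat\nu\le(1+\varepsilon_0)\nu$, then $\omega\le\hat\nu-n\le(1+25\varepsilon_0)\,\omega$. It suffices to take $\varepsilon_0=\varepsilon_1/25$. ∎

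### C. Discussion

Let us first recover the scalar picture. Take $n=p=1$, $R_0=C=1$, and $(A,B)$ in the parallelogram of [11], with $B\ne0$. For $A\ne0$ we have $E=B/A$, and $(R^E_\tau)$ is the sequence $E\,(1,A,A^2,\dots)$. Corollary 1 gives $\nu=1$ exactly when $0<B/A\le1$, which describes the two triangles. On the rest of the parallelogram, $\nu=2$.

Table I shows how the picture changes with $p$. For $p\ge2$, almost no regular sequence of degree $n$ is produced by an HMM of dimension $n$. For $p\ge2n$, almost all of them require dimension exactly $2n$. This last case also has a direct explanation. In an HMM, the columns of $R_\tau$ and $R_\tau^T$, $\tau\ge1$, lie in the range of $b$, so $\nu\ge\operatorname{rank}(C,B^T)$. The span of these columns is the latent space used in [13].

TABLE I: Codimension of the class with a given $\nu$, for $n=3$. A dash marks an empty class.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=6$ |
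|---|---|---|---|---|---|---|
| $\nu=3$ | 0 | 1 | 3 | 6 | 9 | 12 |
| $\nu=4$ | 0 | 0 | 0 | 1 | 3 | 5 |
| $\nu=5$ | – | 0 | 0 | 0 | 0 | 1 |
| $\nu=6$ | – | – | 0 | 0 | 0 | 0 |

These lower bounds persist under approximation: if $m<\nu$, the sequence is not a termwise limit of sequences produced by HMM of dimension $m$. To see this, restrict each HMM to the range of $\eta$, change basis and append unobserved white coordinates, so that $\eta=I_m$. The relations $aa^T+\alpha=I$ and $bb^T+\beta=R_0$ then bound all the parameters. A convergent subsequence would yield an exact HMM of dimension $m$.

It remains to place the standard RNN in this cartography. Normalize $R_0=I$, so that the initial constraint reads $\eta=cc^T$. Restricting to the range of $\eta$ and changing basis, we may assume that $\eta=cc^T=I_m$, with $m\le p$. Then $\beta=I-bb^T$, and (2) with $\alpha=0$ is equivalent to $ff^T=(cb)(cb)^T$. This says that $f=cbO$ for some orthogonal $O$. The standard RNN therefore produce exactly the sequences
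$$R_\tau=b(cbO)^{\tau-1}c\,(I-bb^T+bOb^T),\qquad cc^T=I,\quad\|b\|\le1,\quad OO^T=I .$$

For $m=p=1$, the choices $O=\pm1$ give the two curves $B=A$ and $B=A(2A^2-1)$ of [11]. For $O=I$ we get $R_\tau=(bc)^\tau$. If $p\ge2m$ and $(b,c^T)$ has rank $2m$, this sequence has $\nu=2m$. The largest possible gap is thus already attained by standard RNN.

## V. CONCLUDING REMARKS

For stationary linear Gaussian models, one unit of feedback rank can be exchanged for exactly one latent dimension, from the smallest GUM up to the smallest HMM. Removing the feedback costs at most $\min(n,p)$ dimensions, and at least $\min(n,\lfloor p/2\rfloor)$ for almost every regular parameter. Each value in between occurs on an open set. A zero cost is easy to detect, but deciding whether one extra dimension suffices is $\exists\mathbb R$-complete when $p$ is unbounded.

Since $n\le\nu\le2n$, the dimension of the smallest HMM is trivially approximable within a factor $2$. We have not determined the best factor achievable in polynomial time, which lies between $1+\varepsilon_0$ and $2$ unless P = NP. Nonlinear transitions and emissions are outside the scope of these results.
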